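# Grokking Transitions in Two Layer Networks from Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grokking is a striking instance of feature learning. Rubin, Seroussi and Ringel argued, through an ansatz, saddle-point calculations and numerics, that in two models it is a first-order phase transition followed by a mixed phase. Here we give a short proof of their claims. The adaptive kernel equations express the minimization of one strongly convex function. For the cubic teacher, the transition is the point at which a straight line touches a convex curve. For modular addition, a sum-of-squares identity gives both phase boundaries and the mixture weights in closed form. The proof also corrects three points in the original analysis.

## 1 Introduction

Wide networks can outperform their Gaussian Process limits because their neurons adapt to the task. The adaptive kernel approach [2] describes this adaptation through a self-consistent distribution for a single neuron. Rubin, Seroussi and Ringel [1] used it to study Grokking [3,4] at equilibrium. They found a Gaussian feature learning phase (GFL), a mixed phase in which Gaussian and specialized neurons coexist (GMFL-I), and a specialized phase (GMFL-II).

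Their main result consists of four claims for each of two models. Its derivation guesses the form of the discrepancy between target and output, evaluates the kernel's matrix elements, and solves the resulting equations numerically. The persistence of the mixed phase is argued heuristically.

In this work we minimize a convex function instead. Convexity gives uniqueness, and uniqueness gives all the symmetry we need. Our main results are:

- We prove Claims I–IV for both models from two elementary lemmas. No recursion for Hermite integrals, entrywise kernel calculation or numerical solution is needed.
- For the cubic teacher, the transition is first order for every nonzero cubic coefficient.
- For modular addition, the whole phase diagram is explicit.
- As a supplement, we justify the mean-field and continuum approximations, which [1] assumes.

The corrections to [1] are stated in Sections 3.1.1 and 3.2.1.

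**Prior works.** The models, the phases and the statements are due to [1], and we know of no other derivation of these claims. Convexity and duality for mean-field networks are well established [5], also with the readout layer eliminated [6,7], and Lemma 1 is a version of this idea. Our limit argument follows the usual pattern of Γ-convergence. The way the action sticks at degeneracy recalls the spherical model [8], and App. B is a Maxwell construction. App. C.1 adapts the variance argument of Nitanda [9]. Related transitions have been studied for sparse parity [10], for low-temperature mean-field Langevin dynamics [11], and, by approximate and replica methods, in standard scaling [12].

## 2 Models

Both students have the form $f=\sum_{i=1}^N a_i\phi_{w_i}$. The readout weights are independent centred Gaussians of variance $\sigma_a^2/N$, and the $w_i$ are drawn from a prior $p_0$. Inner products and norms of functions are averages over the input distribution.

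### 2.1 Non-linear teacher model

The input $x\in\mathbb R^d$ is standard Gaussian and $\phi_w(x)=\operatorname{erf}(w\cdot x)$. With $z=w^*\cdot x$ and $|w^*|=1$, the target is

$$y=H_1+\epsilon H_3,\qquad H_1=z,\quad H_3=z^3-3z,\quad \epsilon\ne0 .$$

Write $\Phi=w\cdot w^*$, $s=|w|^2-\Phi^2$ and $\tau=\sigma_w^2$. We treat two priors together:

- **(G)** $w\sim\mathcal N(0,\tau I/d)$.
- **(S)** The same prior with the transverse norm frozen at $s=\tau$. This is the replacement made in App. A.2 of [1].

### 2.2 Modular algebra

Let $P$ be odd, for example an odd prime. The inputs are all $n=P^2$ pairs $(j,l)\in\mathbb Z_P^2$, and the target has components $y^p=\delta_{p,j+l}-1/P$. A neuron computes $(w_j+v_l)^2$. Write $w_j=\sum_k\hat w_ke^{-2\pi \mathrm ikj/P}$, and likewise for $v$. Put $\Phi_k=|\hat w_k|^2$ and $\Psi_k=|\hat v_k|^2$. The prior of [1], with $\gamma>0$, is

$$p_0\propto\exp\Big(-P\sum_{k\in\mathbb Z_P}\big[\tfrac12(\Phi_k+\Psi_k)+\tfrac\gamma6(\Phi_k^3+\Psi_k^3)\big]\Big).$$

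### 2.3 Training the models

Langevin training on $n$ examples with noise $\sigma^2$ samples a Bayesian posterior. As in [1], we work in the continuum (equivalent kernel) limit, where the likelihood is $\exp(-\frac n{2\sigma^2}\|f-y\|^2)$. The adaptive kernel equations for the discrepancy $r=y-\bar f$ and the neuron distribution $p_r$ are

$$p_r(dw)=\frac1{Z(r)}\exp\Big(\frac{n^2\sigma_a^2}{2N\sigma^4}|\langle r,\phi_w\rangle|^2\Big)p_0(dw),\tag{1}$$

$$y-r=\frac n{\sigma^2}Qr,\qquad Qr=\sigma_a^2\,\mathbb E_{p_r}\big[\langle r,\phi_w\rangle\phi_w\big].\tag{2}$$

The claims of [1] concern these equations. Their relation to the posterior is treated in App. C.

### 2.4 Derivation overview

#### 2.4.1 The adaptive kernel equations as a convex problem

**Lemma 1.** Equations (1)–(2) have exactly one solution. It minimizes

$$F(r)=\tfrac12\|r-y\|^2+\frac{N\sigma^2}{n}\log Z(r).$$

*Proof.* $Z$ is finite and smooth, because erf is bounded and the modular prior has sextic decay. The exponent in (1) is convex in $r$, so $\log Z$ is convex by Hölder's inequality. Hence $F$ is strongly convex and has a single critical point. The equation $\nabla F=0$ is (2). ∎

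This explains the mixed phase of the teacher model. Since $F(r)\le F(0)$, the partition function $Z$ stays bounded as $d\to\infty$. A minimum of the action lying below the one at the origin would make $Z$ exponentially large. So a new minimum can reach the level of the origin but cannot pass it.

#### 2.4.2 Gaussian mixtures

We use Laplace's method in the following standard form.

**Lemma 2.** Let $\mu_L\propto Ae^{-LS_L}dx$ on a product of intervals in $\mathbb R^j$, with $A>0$ continuous and $S_L\to S$ in $C^2$ on compact sets. Suppose $S_L\ge W$, where $W$ has compact sublevel sets and $Ae^{-L_0W}$ has finite moments of all orders for some $L_0$.

(a) Outside any neighbourhood of the global minima of $S$, the mass and all moments of $\mu_L$ are exponentially small.

(b) Let $x_*$ be an interior global minimum with Hessian $H>0$. In a small ball around $x_*$, which we call a *well*, $S_L$ has a unique minimum $x_L\to x_*$. The unnormalized mass of the well is asymptotic to $A(x_*)e^{-LS_L(x_L)}(2\pi/L)^{j/2}(\det H)^{-1/2}$. Conditionally on the well, $\sqrt L(x-x_L)\to\mathcal N(0,H^{-1})$ in total variation and in all moments.

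*Proof.* Take $\min S=0$. Outside the neighbourhood, $S_L\ge2\delta>0$ for large $L$, so $e^{-LS_L}\le e^{-2\delta(L-L_0)}e^{-L_0W}$. The total mass is at least $ce^{-\delta L}$, which gives (a). In the well, $\nabla^2S_L\ge H/2$. Substituting $x=x_L+\zeta/\sqrt L$ and using dominated convergence gives (b). ∎

The "saddles" of [1] are the global minima of the limiting action.

## 3 Results

### 3.1 Non-linear teacher-student model

**Scaling setup and effective interaction.** Let $d\to\infty$ with

$$u=\frac{n^2\sigma_a^2}{\sigma^4dN},\qquad \kappa=\frac{n\sigma_a^2}{\pi\sigma^2d}$$

fixed, as they are under the scaling of [1]. Put $\theta=\sqrt{u/\pi}$. We vary $u$ either through $N$, so that $\kappa$ is constant, or through $n/\sigma^2$, so that $\kappa\propto\theta$. Define

$$h=\Phi\sqrt{\frac2{1+2s}},\qquad m=\frac h{\sqrt{1+h^2}},\qquad \ell=\frac{1+2\tau}{4\tau},$$

$$I(h)=\ell h^2\ \text{ for (S)},\qquad I(h)=\frac{h^2}{4\tau}+\frac12\log(1+h^2)\ \text{ for (G)}.$$

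**Theorem 1.** For either prior there are $u_c\in(0,\infty)$ and $\Delta u>0$ such that the following hold.

**Claim I. Two discrepancy modes.** For every $u$, the discrepancy converges in $L^2$ to a function of $z$. For $u\le u_c$ the limit is $bH_1+\epsilon H_3$, where $b$ is the unique solution of

$$b+\frac{\kappa b}{\ell-\theta^2b^2}=1,\qquad 0<\theta b<\sqrt\ell .\tag{3}$$

**Claim II. One-dimensional action.** The direction of the transverse weights is uniform and independent of $(\Phi,s)$. The density of $h$ is $e^{-d\hat S(h)+o(d)}$, locally uniformly. For $u\le u_c$,

$$\hat S(h)=I(h)-\theta^2m^2(b-\epsilon m^2)^2.\tag{4}$$

**Claim III. Gaussian mixture.** For $u\le u_c+\Delta u$, all but exponentially small mass lies in wells around the global minima of $\hat S$. In each well, $h$ and $\Phi$ are asymptotically Gaussian on the scale $d^{-1/2}$.

**Claim IV. First-order transition.** For $u<u_c$ the only global minimum is $0$. For $u\in[u_c,u_c+\Delta u]$ there are exactly three, $0$ and $\pm h_*$, with $h_*$ bounded away from zero. In this interval the outer wells have mass $(\nu+o(1))/d$. Both $\nu$ and the limiting cubic component of $\bar f$ vanish at $u_c$ and are nonzero above it. For every $u\ge u_c$, the origin remains degenerate with a nonzero global minimum.

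The proof is in App. A.

#### 3.1.1 Comparison with the original predictions

For (S) we have $I=\Phi^2/2\tau$ and $m^2=2\Phi^2/(1+2\tau+2\Phi^2)$. Thus (4) is exactly the action in Claim II of [1], with cubic discrepancy $c=\epsilon$. For $\epsilon<0$, the tangency condition of App. A.3 reads

$$\theta b=\tfrac32(2\ell\theta|\epsilon|)^{1/3}-\theta|\epsilon|.$$

With the parameters of [1] this gives $u_c\approx30.7$, against the reported $30.2$, and outer minima at $\Phi\approx\pm0.72$.

Two corrections follow from the theorem.

1. Freezing $s$ is not exact at the outer minima. Since $\log(1+h^2)<h^2$, the Gaussian prior has a strictly lower threshold, about $21$ for the same parameters.
2. The specialized fraction is of order $1/d$, and the origin always remains a global minimum. In this scaling the teacher model has no GMFL-II phase at finite $u$.

### 3.2 Modular algebra theory

**Scaling setup and effective interaction.** Let $P\to\infty$ with

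$$u=\frac{2\sigma_a^2P^2}{N\sigma^4},\qquad \eta=\frac{4P^2\sigma_a^2}{\sigma^2}$$

fixed. Define

$$g_c=\sqrt{4\gamma/3},\qquad x_g=\frac{g+\sqrt{g^2-\gamma}}{\gamma},\qquad u_1=g_c,\qquad u_2=g_c\Big(1+\frac{3\eta}\gamma\Big)^2.$$

**Theorem 2.** The solution of (1)–(2) has the following properties.

**Claim I. One discrepancy mode.** For every $P$, $r=ay$ with $0<a<1$.

**Claim II. Decoupled Fourier modes.** The modes $1\le k\le(P-1)/2$ are i.i.d., with independent uniform phases. With $g=ua^2$, the amplitudes $(\Phi,\Psi)\in[0,\infty)^2$ of each mode have density proportional to $e^{-PS_g}$, where

$$S_g=\Phi+\Psi-2g\Phi\Psi+\tfrac\gamma3(\Phi^3+\Psi^3),\qquad \frac1a=1+\eta\,\mathbb E_g[\Phi\Psi].\tag{5}$$

**Claim III. Gaussian mixture.** As $P\to\infty$, each mode is a mixture of at most two wells. The central well is asymptotically Gaussian in $(\hat w,\hat v)$ around $0$. The outer well is asymptotically Gaussian in $(\Phi,\Psi)$ around $(x_g,x_g)$.

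**Claim IV. First-order transition.** The coupling $g$, the discrepancy $a=\sqrt{g/u}$ and the mass $q$ of the outer well converge, with the following limits.

| Phase | Range | $g$ | $q$ |
|---|---|---|---|
| GFL | $u<u_1$ | $u$ | $0$ |
| GMFL-I | $u_1\le u\le u_2$ | $g_c$ | $\frac\gamma{3\eta}\big(\sqrt{u/g_c}-1\big)$ |
| GMFL-II | $u>u_2$ | the root $g>g_c$ of $g(1+\eta x_g^2)^2=u$ | $1$ |

Throughout GMFL-I, the minima at $0$ and at $\Phi=\Psi=\sqrt{3/\gamma}$ are degenerate.

The proof is in App. B.

#### 3.2.1 Comparison with the original numerics

The equation solved in [1] is (5), up to the sign convention for $a$, with $\eta=\sigma_a^2/\sigma^2$. That ratio is fixed under the scaling of [1], so Claims III and IV apply to it verbatim. For the parameters used there, the table places the mixed phase at $0.176\le\sigma^2\le0.236$. The values reported at $P=401$ are $0.175$ and $0.227$.

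The third correction is that the kernel eigenvalue in [1] omits the factor $4P^2$. For the network itself, fixed $(u,\eta)$ is realized by

$$N\propto P^4,\qquad\sigma^2\propto P^{-4},\qquad\sigma_a^2\propto P^{-6}.\tag{6}$$

If one restores the factor and keeps the original scaling, the first transition survives and the second moves to infinity (App. B.2).

## 4 Discussion

Although the single-neuron action has several minima, the self-consistency problem is convex. The mixed phase is the range over which the discrepancy is held at a degeneracy of that action.

Theorems 1 and 2 describe the same equations as [1]. App. C transfers the limiting prediction to the interacting posterior and, separately, to finite samples with $n/d\to\infty$. We do not transfer the fine structure of the teacher model's $O(1/d)$ wells to those settings. We also make no claim about training dynamics or about the sample-complexity conjecture of [1].

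# Supplementary Material

## A Teacher-student model

### A.1 Reduction to one variable

Choose coordinates with $z=x_1$. Put $\varphi=\sqrt{\pi/2}\,\operatorname{erf}$, $\varphi_w=\varphi(w\cdot x)$ and $\rho=\theta r$. By Lemma 1, the solution $\rho_d$ minimizes

$$F_d(\rho)=\tfrac12\|\rho-\theta y\|^2+\kappa\log Z(\rho),\qquad Z(\rho)=\mathbb E_{p_0}e^{d\langle\rho,\varphi_w\rangle^2}\ge1 .$$

With $G_d(w)=\langle\rho_d,\varphi_w\rangle$ and $p=p_r$, equation (2) reads

$$\theta y-\rho_d=2\kappa d\,\mathbb E_p[G_d\varphi_w].\tag{7}$$

Averaging over $x_2,\dots,x_d$ only widens the Gaussian that defines erf, so

$$\mathbb E[\varphi_w\mid z]=\chi_h(z):=\int_0^{hz}e^{-\zeta^2/2}d\zeta .$$

Integration by parts gives $\langle H_1,\chi_h\rangle=\mathbb E\chi_h'=m$ and $\langle H_3,\chi_h\rangle=\mathbb E[(z^2-1)\chi_h']=-m^3$.

Under (G), the density of $(\Phi,s)$ is proportional to $s^{(d-3)/2}e^{-d(\Phi^2+s)/2\tau}$. In the variables $h$ and $t=s(1+h^2)/\tau$ it becomes proportional to

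$$t^{-3/2}\sqrt{1+h^2+2\tau t}\;e^{-dR},\qquad R=I(h)+\tfrac12(t-1-\log t).\tag{8}$$

Under (S), the variable $t$ is absent and the density is proportional to $e^{-dR}$ with $R=I(h)$. In both cases $I=\ell h^2+O(h^4)$ and $I\ge h^2/4\tau$. Since $\varphi$ is bounded, Lemma 2 applies below with $W=R-\text{const}$.

By uniqueness, $\rho_d$ is invariant under orthogonal maps fixing $w^*$. Hence $G_d$ depends only on $(\Phi,s)$ and vanishes at $\Phi=0$. It is therefore the inner product of $\rho_d$ with

$$\frac1{d-1}\sum_{j=2}^d\big[\varphi(\Phi z+\sqrt s\,x_j)-\varphi(\sqrt s\,x_j)\big].$$

Given $z$, the terms are independent with mean $\chi_h$, and each is bounded by $\sqrt2|\Phi z|$. Thus

$$|G_d-\langle\rho_d,\chi_h\rangle|\le\sqrt{2/(d-1)}\;|\Phi|\,\|\rho_d\|.\tag{9}$$

### A.2 The limiting convex problem

For a function $\rho$ of $z$, write $B=\langle\rho,H_1\rangle$ and

$$\hat S_\rho(h)=I(h)-\langle\rho,\chi_h\rangle^2,\qquad F_\infty(\rho)=\tfrac12\|\rho-\theta y\|^2-\tfrac\kappa2\log(1-B^2/\ell),$$

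with $F_\infty=+\infty$ if $B^2\ge\ell$. The set $K=\{\rho:\hat S_\rho\ge0\}$ does not depend on $u$. It is the unit ball of the seminorm

$$\|\rho\|_K=\sup_{h\ne0}\frac{|\langle\rho,\chi_h\rangle|}{\sqrt{I(h)}},$$

which is continuous because $\|\chi_h\|\le|h|$.

**Proposition.** $\rho_d$ converges in $L^2$ to the unique minimizer $\rho_*$ of $F_\infty$ on $K$, and $F_d(\rho_d)\to F_\infty(\rho_*)$.

*Proof.* If $\|\rho\|_K<1$, then $\hat S_\rho\ge(1-\|\rho\|_K^2)I$. Its only minimum is at $0$, with curvature $2(\ell-B^2)$. Lemma 2 gives $Z(\rho)\to(1-B^2/\ell)^{-1/2}$, that is, $F_d(\rho)\to F_\infty(\rho)$. Shrinking any element of $K$ slightly, we obtain

$$\limsup F_d(\rho_d)\le\inf_KF_\infty<\infty .$$

So $\|\rho_d\|$ and $Z(\rho_d)$ are bounded. Pass to a subsequence along which $\mathbb E[\rho_d\mid z]$ converges weakly to some $\rho$. By (9), $G_d\to\langle\rho,\chi_h\rangle$ locally uniformly. If $\hat S_\rho$ were negative somewhere, (8) would make $Z(\rho_d)$ grow exponentially. Hence $\rho\in K$.

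Under the prior, $\sqrt d\,h\to\mathcal N(0,1/2\ell)$. By (9) and $\chi_h=hH_1+O(h^3)$ in $L^2$, it follows that $\sqrt d\,G_d\to\mathcal N(0,B^2/2\ell)$ in law. Fatou's lemma gives $\liminf Z(\rho_d)\ge(1-B^2/\ell)^{-1/2}$, and in particular $B^2<\ell$. Expanding the square in $F_d$ around $\rho$ yields

$$F_d(\rho_d)\ge F_\infty(\rho)+\tfrac12\|\rho_d-\rho\|^2-o(1).$$

Comparing the two bounds shows that $\rho$ minimizes $F_\infty$ on $K$ and that $\|\rho_d-\rho\|\to0$. The minimizer is unique by strong convexity, so the whole sequence converges. ∎

### A.3 Locating the transition

The unconstrained minimizer of $F_\infty$ is $\rho_0=\theta(bH_1+\epsilon H_3)$, with $b$ given by (3). Thus $\rho_*=\rho_0$ exactly when $\rho_0\in K$.

With $\xi=m^2\in[0,1)$, we have

$$\hat S_{\rho_0}=\xi(J-\Lambda)(J+\Lambda),\qquad\Lambda(\xi)=\theta(|\epsilon|\xi-b\operatorname{sgn}\epsilon),$$

where

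$$J^2=\frac\ell{1-\xi}\ \text{ for (S)},\qquad J^2=\frac1{4\tau(1-\xi)}+\frac12\int_0^1\frac{d\zeta}{1-\zeta\xi}\ \text{ for (G)}.$$

In both cases $J^2$ is a positive mixture of increasing log-convex functions, and $J'>0$. Hence $J''\ge J'^2/J>0$, and $J$ rises from $\sqrt\ell$ to $\infty$. Since $\theta b<\sqrt\ell$, we have $J+\Lambda>0$ everywhere and $\Lambda(0)<J(0)$. So $\rho_0\in K$ exactly when the line $\Lambda$ lies below the curve $J$.

**The threshold.** Write (3) as

$$\frac B\theta+\frac\kappa\theta\,\frac B{\ell-B^2}=1,\qquad B=\theta b.$$

Along either path, $1/\theta$ decreases and $\kappa/\theta$ does not increase. So $\theta b$ increases continuously with $u$, and $b=(1+\kappa/(\ell-B^2))^{-1}$ decreases. For either sign of $\epsilon$, $\Lambda(\xi)$ is therefore strictly increasing in $u$ wherever it is positive.

Moreover, $\Lambda\to0$ as $u\to0$, and $\Lambda(1/2)\to\infty$ as $u\to\infty$. There is thus a unique $u_c$ at which the line touches the curve. It lies strictly below the curve for $u<u_c$ and crosses it for $u>u_c$.

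The contact is at a single point $\xi_*\in(0,1)$, where $(J-\Lambda)''>0$. So $\hat S_{\rho_*}$ has one global minimum for $u<u_c$ and exactly three at $u_c$, all with positive curvature. This proves Claim I and locates the transition.

**Above the threshold.** For $u>u_c$, $\rho_*$ is not the unconstrained minimizer, so $\|\rho_*\|_K=1$. The ratio $\langle\rho_*,\chi_h\rangle^2/I(h)$ tends to $B^2/\ell<1$ as $h\to0$, and to $0$ as $|h|\to\infty$. It therefore equals $1$ at some $h\ne0$. This is a global minimum of $\hat S_{\rho_*}$, degenerate with the origin.

Since $\rho_0(u_c)\in K$, strong convexity gives

$$\tfrac12\|\rho_*(u)-\rho_0(u)\|^2\le F_\infty(\rho_0(u_c))-F_\infty(\rho_0(u))\longrightarrow0\qquad(u\downarrow u_c).$$

So $\hat S_{\rho_*}$ converges to its value at $u_c$, uniformly and in $C^2$ on compact sets. For $u\le u_c+\Delta u$ with $\Delta u$ small, its global minima lie in three small intervals on which its curvature is positive. By evenness and the degeneracy just proved, there is exactly one in each.

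### A.4 The wells and their weights

By the Proposition and Cauchy–Schwarz,

$$G_d=\langle\rho_d,\varphi(\Phi z+\sqrt s\,x_2)\rangle\longrightarrow\langle\rho_*,\chi_h\rangle$$

uniformly, and in $C^2$ on compact sets of $(h,t)$. Since $Z(\rho_d)$ is bounded above and below, integrating out $t$ in (8) gives Claim II with $\hat S=\hat S_{\rho_*}$. Lemma 2 gives Claim III in the variables $(h,t)$, and hence for the smooth function $\Phi$ of them.

It remains to weigh the wells for $u\in[u_c,u_c+\Delta u]$. Pairing (7) with $\rho_d$ gives $d\,\mathbb E_pG_d^2=O(1)$. On the outer wells $G_d^2$ is bounded below, so their mass $q_d$ is $O(1/d)$. The central well is centred exactly at $h=0$, because $G_d$ vanishes there, and in it $d\,\mathbb Eh^2\to1/(2(\ell-B^2))$.

Take the conditional expectation of (7) given $z$ and split it among the wells. Every limit point $\nu$ of $dq_d$ then satisfies

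$$\theta y-\rho_*=\frac{\kappa B}{\ell-B^2}H_1+2\kappa\nu\,\langle\rho_*,\chi_{h_*}\rangle\chi_{h_*}.$$

This determines $\nu$. It vanishes exactly when $\nabla F_\infty(\rho_*)=0$, that is, at $u=u_c$. The left side is the limit of $\theta\bar f$, and $\langle H_3,\chi_{h_*}\rangle\ne0$. So the cubic component of $\bar f$ is nonzero exactly when $\nu>0$. This completes Claim IV and Theorem 1. ∎

## B Modular algebra

### B.1 The scalar equation

Let $e_k(j,l)=e^{2\pi\mathrm ik(j+l)/P}$. Then $y^p=P^{-1}\sum_{k\ne0}e^{-2\pi\mathrm ikp/P}e_k$. For $k\ne0$, only the cross term of $\phi=(w_j+v_l)^2$ survives averaging against $e_k$, and it gives $2\hat w_k\hat v_k$. By Parseval's identity,

$$\sum_p\langle y^p,\phi\rangle^2=\frac4P\sum_{k\ne0}\Phi_k\Psi_k .$$

For $r=ay$, the exponent in (1) is thus $gP\sum_{k\ne0}\Phi_k\Psi_k$ with $g=ua^2$. Pairing $k$ with $-k$ gives the product law in Claim II.

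This law is invariant under cyclic shifts of $w$ and of $v$, so $Q$ is a convolution on $\mathbb Z_P^2$. Each $e_k$ with $k\neq0$ is an eigenvector, with the same eigenvalue $4\sigma_a^2M_P(g)$, where $M_P(g)=\mathbb E_g[\Phi\Psi]$. Hence (2) becomes $1/a=1+\eta M_P(g)$, or

$$u=U_P(g):=g\,(1+\eta M_P(g))^2.$$

Since $M_P'=2P\operatorname{Var}(\Phi\Psi)>0$, $U_P$ is an increasing bijection of $[0,\infty)$. So a solution of the form $r=ay$ exists, and by Lemma 1 there is no other. This proves Claims I and II.

### B.2 Solving the equation

Put $x_c=x_{g_c}=\sqrt{3/\gamma}$. Expanding both sides verifies the identity

$$S_g=V_g(\Phi)+V_g(\Psi)+g(\Phi-\Psi)^2,\qquad V_g(x)=x\Big(1-\frac x{x_c}\Big)^2+(g_c-g)x^2.$$

The global minima can be read off:

- For $g<g_c$, the only one is the origin.
- For $g=g_c$, they are the origin and $(x_c,x_c)$.
- For $g>g_c$, the only one is $(x_g,x_g)$, where $x_g$ is the larger root of $V_g'=1-2gx+\gamma x^2$.

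The outer minimum has a positive Hessian, since $V_g''(x_g)=2\sqrt{g^2-\gamma}>0$. So does the origin in the variables $(\hat w,\hat v)\in\mathbb R^4$.

By Lemma 2(a), $U_P(g)\to g$ for $g<g_c$, and $U_P(g)\to g(1+\eta x_g^2)^2$ for $g>g_c$. This limit is strictly increasing, and it is continuous except for a jump from $u_1$ to $u_2$ at $g_c$. Monotonicity then forces $U_P^{-1}(u)$ to converge to the inverse of the limit, in which the jump becomes the plateau $g=g_c$. This gives the values of $g$ in Claim IV.

Applying Lemma 2 along $g=U_P^{-1}(u)$ proves Claim III. Off the plateau there is only one well. On it, $M_P=qx_c^2+o(1)$, so

$$\sqrt{u/g_c}=1+\eta x_c^2\lim q .$$

This is the stated weight, and Theorem 2 is proved. ∎

If instead $\eta=\eta_0P^2$, Lemma 2 gives $P^2M_P(g)\to1$ for $g<g_c$ and $P^2M_P(g)\to\infty$ for $g>g_c$. The same inversion gives $g\to\min\{u/(1+\eta_0)^2,\,g_c\}$, as stated in Section 3.2.1.

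## C Exactness of the approximations

Nothing in this appendix is used in the proofs above.

### C.1 Mean-field decoupling

Let $\mathbb P$ be the posterior of Section 2.3, and let $\mathbb M$ be the prior tilted by $e^{n\langle f,r\rangle/\sigma^2}$. Under $\mathbb M$ the neurons are independent, with $w_i\sim p_r$. Given $w_i$, the readout $a_i$ is Gaussian with mean $\frac{n\sigma_a^2}{N\sigma^2}\langle r,\phi_{w_i}\rangle$ and variance $\sigma_a^2/N$. Equation (2) says that $\mathbb E_{\mathbb M}f=\bar f$.

Completing the square gives $d\mathbb P/d\mathbb M\propto e^{-X}$ with $X=\frac n{2\sigma^2}\|f-\bar f\|^2$. By Jensen's inequality and independence,

$$\mathrm{KL}(\mathbb P\|\mathbb M)+\mathbb E_{\mathbb P}X=-\log\mathbb E_{\mathbb M}e^{-X}\le\frac{nV}{2\sigma^2},\qquad V=N\,\mathbb E_{\mathbb M}\big[|a_1|^2\|\phi_{w_1}\|^2\big].$$

In particular, $\mathbb E_{\mathbb P}\|f-\bar f\|^2\le V$.

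*Teacher model.* Here $V\le\sigma_a^2(1+2d\,\mathbb E_pG_d^2)=O(\sigma_a^2)$, by (7). The scaling of [1] has $\sigma_a^2\propto1/d$ and $N\propto n/\sigma^2\propto d^2$. So $V=O(1/d)$, and the relative entropy per neuron is $O(1/d)$.

*Modular algebra.* Here $V=\sigma_a^2\,\mathbb E[(P+2gP\sum_{k\ne0}\Phi_k\Psi_k)\|\phi\|^2]$. Each $w_j+v_l$ is a sum of $O(P)$ independent centred terms with bounded eighth moments, so $\mathbb E\|\phi\|^4=O(P^4)$. Cauchy–Schwarz gives $V=O(\sigma_a^2P^4)$, which is $O(P^{-2})$ under (6).

The total relative entropy is then $O(P^4)$. It is shared among order $P^5$ (neuron, mode) pairs that are independent under $\mathbb M$. So a uniformly chosen pair has, under the posterior, the law of Theorem 2 up to $o(1)$ in total variation.

### C.2 Finite samples

For the teacher model, replace $\langle\cdot,\cdot\rangle$ by the average $\langle\cdot,\cdot\rangle_n$ over $n$ random inputs, and mark the resulting objects with a tilde. Suppose $n/d\to\infty$, which is the condition $\sqrt\beta/\alpha\to0$ of [1]. We show that $\|\tilde\rho-\rho_*\|_n\to0$ in probability.

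*Lower bound.* Put $\tilde G=\langle\rho,\varphi_w\rangle_n$ and $f_d=\theta y-\rho_d$. Jensen's inequality and (7) give, for every $\rho$,

$$\kappa\log\frac{\tilde Z(\rho)}{Z(\rho_d)}\ge\kappa d\,\mathbb E_p[\tilde G^2-G_d^2]\ge2\kappa d\,\mathbb E_p[G_d(\tilde G-G_d)]=\langle\rho,f_d\rangle_n-\langle\rho_d,f_d\rangle .$$

Adding $\frac12\|\rho-\theta y\|_n^2$ yields

$$\tilde F(\rho)\ge F_d(\rho_d)+\tfrac12\|\rho-\rho_d\|_n^2+E_n.$$

Here $E_n$ is the sample mean minus the population mean of $(\theta^2y^2-\rho_d^2)/2$. This function converges in $L^1$, so $E_n\to0$ in probability.

*Upper bound.* Take a bounded function $\rho$ of $z$ with $\|\rho\|_K<1$. Such functions approximate $\rho_*$. Put $\Delta_w=\langle\rho,\varphi_w\rangle_n-\langle\rho,\varphi_w\rangle$. By Hoeffding's inequality, for each $M>0$ the average of $e^{Md\Delta_w^2}$ over the data tends to $1$, uniformly in $w$. For $0<\lambda<1$, convexity of the square and Hölder's inequality give

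$$\tilde Z(\lambda\rho)\le Z(\rho)^\lambda\Big(\mathbb E_{p_0}e^{d\lambda^2\Delta_w^2/(1-\lambda)^2}\Big)^{1-\lambda},$$

and the last factor tends to $1$ in probability. Letting $\lambda\uparrow1$ and $\rho\to\rho_*$ gives $\min\tilde F\le F_\infty(\rho_*)+o(1)$ in probability. Together with the lower bound and the Proposition, this proves the claim.

Finally, fix $\delta>0$ and approximate $\rho_*$ by a bounded function as above. By Hoeffding's and Markov's inequalities, with probability tending to one, $|\langle\tilde\rho,\varphi_w\rangle_n-\langle\rho_*,\chi_h\rangle|\le\delta$ outside a set of weights of prior mass $e^{-cn}$. That set is negligible against a tilt of size $e^{O(d)}$. So the large-deviation rate of $h$ is again $\hat S$, with the same threshold $u_c$. ∎
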